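# Empirical Bayes Estimators and Their Bayes Counterparts: Sharp Thresholds for Computation and Local Robustness with Diagonal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju et al. showed that the empirical Bayes (EB) estimator in linear regression shares its excess mean squared error with a Bayes estimator, whose weighting function is the upper envelope of the EB family. This Bayes estimator can be cheaper to compute, and it reacts to hyper-parameter errors only to second order. This paper determines how far both advantages extend for the diagonal Gaussian family of sparse Bayesian learning, with known noise variance, growing model order $n$, and worst-case data. Let the normalized Gram matrix have eigenvalues in $[1/\kappa,1]$, and let $\ell$ be the lower bound on the prior variances. If $\kappa\le 2+\ell$, a change of variables makes marginal likelihood maximization convex. If $\kappa>2+\ell$, approximating the EB estimate within $n^{1/2-\alpha}$ is NP-hard for every fixed $\alpha\in(0,1/2)$, even for finite impulse response models with periodic inputs. The Bayes estimate has a different threshold, which lies above or below $2+\ell$ depending on the variance bounds. Each estimate can therefore be NP-hard to approximate while the other is computable in (randomized) polynomial time. The Bayes threshold also governs robustness. Below it, the second-order sensitivity bound is uniform in $n$. Above it, the worst-case constant has exact order $\sqrt n$.

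## I. Introduction

Empirical Bayes (EB) estimation selects a weighting function (prior) from a family by maximizing the marginal likelihood. Ju et al. [1] showed that, under regularity conditions, the upper envelope of the family yields a generalized Bayes estimator with the same excess mean squared error (XMSE), a second-order criterion introduced in [2]. They gave two reasons to consider this replacement. A hyper-parameter error of size $\delta$ changes it by $O(\delta^2)$ instead of $O(\delta)$, and it can take less time to compute.

The cost analysis in [1] is expressed in terms of the numbers of cost evaluations and importance samples. It does not determine how many are needed. The constant in the sensitivity bound may depend on the data and the model order. This paper studies both questions for the diagonal Gaussian family of [1, Corollary 2.3], with an optional upper bound on the variances. For this family, EB is sparse Bayesian learning (SBL) [3].

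The SBL cost can be minimized explicitly in one coordinate [4] and for orthogonal regressors [5]. For correlated regressors, the algorithms in [6]–[8] seek stationary points. Unimodality is known for certain noiseless problems with suitably scaled coefficients [9], and a related variational criterion is convex for log-concave weighting functions [10]. These results do not identify the condition numbers for which the global SBL optimum can be computed for all data.

On the Bayes side, Montanari and Wu [11] and Bruna and Han [12], building on Bauerschmidt and Bodineau [13], gave a spectral condition for efficient posterior sampling. Galanis, Kalavasis, and Kandiros [14] proved that the analogous condition for Ising models is sharp. The reduction below takes from [14] the idea of weakly coupling bistable blocks along the edges of a cubic graph. Separations between sampling and optimization for specially constructed objectives appear in [15].

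This paper establishes the following results, with $\kappa$ and $\ell$ as in the abstract.

1) The SBL cost is convex in shifted logarithmic coordinates whenever $\kappa\le2+\ell$. For standard SBL, where $\ell=0$, this covers every Gram matrix with condition number at most two.

2) This threshold is sharp. For every $\kappa>2+\ell$, both the optimal cost and the EB estimate are NP-hard to approximate, even for circulant Gram matrices.

3) The EB and Bayes estimates are computationally separated in both directions. For sufficiently narrow variance intervals, the Bayes estimate is tractable at every fixed $\kappa$, while the EB threshold remains $2+\ell$.

4) The second-order robustness of [1, Theorem 3] is uniform in the model order below the Bayes threshold. Above it, an error $\delta$ in a single hyper-parameter can move the Bayes estimate by order $\sqrt n\,\delta^2$.

These are worst-case statements for growing model order. They are consistent with the fixed-order results of [1], and they do not cover families with a fixed number of hyper-parameters.

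Section II sets up the problem. Section III treats the EB estimate, Section IV compares it with the Bayes estimate, and Section V studies sensitivity. Section VI concludes, and the Appendix contains the proofs.

**Notation.** The Euclidean and spectral norms are both written $\|\cdot\|$. The density of $\mathcal N(0,\eta)$ is $\phi_\eta$, understood as a point mass if $\eta=0$. The all-ones vector in $\mathbb R^m$ is $\mathbf 1_m$. We use $1/0=\infty$ and $1/\infty=0$. Positive constants $c,C$ do not depend on the dimension and may change between lines.

## II. Preliminaries and Problem Statement

Let $Y=\Phi\theta+E$, where $\theta\in\mathbb R^n$, the matrix $\Phi\in\mathbb R^{N\times n}$ has full column rank, and $E\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2$ known. The estimates depend on the data only through
$$G=\Phi^\top\Phi/\sigma^2,\qquad b=\Phi^\top Y/\sigma^2 .$$
The maximum likelihood estimate is $x=G^{-1}b$. The weighting family is
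$$\pi(\theta|\eta)=\prod_{k=1}^n\phi_{\eta_k}(\theta_k),\qquad \eta\in\mathcal H^n,\qquad \mathcal H=[\ell,u]\cap\mathbb R .$$

**Assumption 1.** The constants $\kappa\ge1$ and $0\le\ell<u\le\infty$ are fixed, and rational when finite. Moreover, $\kappa^{-1}I\preceq G\preceq I$.

The bound $G\preceq I$ is a choice of units. Suppose that $\Phi^\top\Phi/N$ has eigenvalues in $[\lambda_{\min},\lambda_{\max}]$ and that the original variances are at least $\underline\eta$. Rescaling $\theta$ gives
$$\kappa=\lambda_{\max}/\lambda_{\min},\qquad \ell=N\lambda_{\max}\underline\eta/\sigma^2. \tag{1}$$

### A. The two estimators

Put $S(\eta)=G^{-1}+\operatorname{diag}(\eta)$. Up to an additive constant, twice the negative log marginal likelihood is
$$F(\eta)=x^\top S(\eta)^{-1}x+\log\det S(\eta).$$
The posterior mean under $\pi(\cdot|\eta)$ is
$$\hat\theta(\eta)=\operatorname{diag}(\eta)S(\eta)^{-1}x=x-G^{-1}S(\eta)^{-1}x. \tag{2}$$
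An *EB estimate* is $\hat\theta(\hat\eta)$, where $\hat\eta$ is any global minimizer of $F$ on $\mathcal H^n$. A minimizer exists because $F$ is continuous and coercive.

For $\ell>0$, the envelope weighting function of [1] is
$$\pi_\star(\theta)=\prod_{k=1}^n\varpi(\theta_k),\qquad \varpi(t)=\max_{\eta\in\mathcal H}\phi_\eta(t).$$
The maximum is attained at $\eta_\star(t)=\min\{u,\max\{\ell,t^2\}\}$. The *Bayes estimate* $\hat\theta^{\rm Bayes}$ is the mean of the density proportional to
$$\exp\big(b^\top\theta-\tfrac12\theta^\top G\theta\big)\,\pi_\star(\theta). \tag{3}$$
By [1, Theorem 2 and Corollary 2.3], the two estimators have the same XMSE whenever every squared true coefficient lies in the interior of the variance interval.

### B. Motivation and problem statement

**Example 1.** For $G=I$, both estimators act coordinatewise as $v\mapsto v-\psi'(v)$, where $\psi$ is, respectively,
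$$\psi_{\rm EB}(v)=-\log\max_{\eta\in\mathcal H}\phi_{1+\eta}(v),\qquad \psi_{\rm B}(v)=-\log(\varpi*\phi_1)(v). \tag{4}$$
The first potential smooths and then maximizes, while the second does the reverse. The first is never convex, because
$$\psi_{\rm EB}''(v)=-v^{-2}\qquad\text{for }1+\ell<v^2<1+u. \tag{5}$$
This is harmless when the coordinates decouple. With correlated regressors, the most negative curvature of each potential will determine when the corresponding estimate becomes hard to compute.

An *instance* consists of an order $n$ and a rational pair $(G,b)$ satisfying Assumption 1. NP-hardness is understood under polynomial-time Turing reductions.

A *periodic instance* has circulant $G$ and $\|b\|\le\sqrt n$. Such a Gram matrix arises from a finite impulse response model of order $n$, observed over one period of an $n$-periodic input. Indeed, one can take the circulant matrix $\Phi=\sigma G^{1/2}$.

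We address three problems.

- For which $\kappa$ can the EB estimate be computed efficiently?
- Can replacing it by the Bayes estimate change the answer?
- For which $\kappa$ is the second-order robustness uniform in $n$?

## III. Computational Threshold of the EB Estimate

### A. Convexity below the threshold

Introduce the coordinates
$$s_k=\log\frac{1+\eta_k}{1+\ell}\ge0. \tag{6}$$

**Theorem 1.** *Let Assumption 1 hold with $\kappa\le2+\ell$.*

1) *For every $b$, the cost $F$ is a convex function of $s$.*
2) *A feasible $\eta$ with $F(\eta)\le\min F+\varepsilon$ can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*
3) *If $\kappa<2+\ell$, the EB estimate is unique, and it can be computed within distance $\varepsilon$ in such time.*

By (1), the hypothesis is a condition on the sample size:
$$N\ \ge\ \frac{\sigma^2}{\underline\eta}\Big(\frac1{\lambda_{\min}}-\frac2{\lambda_{\max}}\Big). \tag{7}$$
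It involves neither the model order nor the output, and it assumes no sparsity.

**Remark 1.** Let $\Phi$ have independent standard Gaussian entries, and let $n,N\to\infty$ with $N/n\to\gamma>1$. The condition number of $\Phi^\top\Phi$ tends almost surely to $[(\sqrt\gamma+1)/(\sqrt\gamma-1)]^2$ [16]. Hence, if $\gamma>17+12\sqrt2\approx33.97$, standard SBL is eventually a convex problem for every output.

**Remark 2.** Convexity is preserved by constraints $s_k=s_l$. Item 1) therefore also covers block-diagonal kernels with blocks $\eta_jK_j$ and fixed $K_j\succ0$. In that case $G$ is computed after whitening each block.

### B. Hardness above the threshold

**Theorem 2.** *Let Assumption 1 hold with $\kappa>2+\ell$, and fix $\alpha\in(0,1/2)$. Each of the following tasks is NP-hard, even on periodic instances:*

1) *finding a feasible $\eta$ with $F(\eta)\le\min F+n^{1-\alpha}$;*
2) *finding a vector within distance $n^{1/2-\alpha}$ of some EB estimate.*

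Unless $\mathrm P=\mathrm{NP}$, the constant $2$ in (7) cannot be increased by any reparametrization or algorithm. The exponent $1/2$ is also optimal, since the zero vector is within $\kappa\sqrt n$ of every EB estimate on a periodic instance.

## IV. Computational Separation of EB and Bayes Estimates

For $\ell>0$, define
$$\chi=\max\Big\{0,\ \sup_v\,[-\psi_{\rm B}''(v)]\Big\},\qquad \kappa_{\rm B}=1+1/\chi. \tag{8}$$
Appendix C shows that $\chi<\infty$, so $\kappa_{\rm B}>1$. By (5), the same recipe applied to $\psi_{\rm EB}$ gives $2+\ell$.

**Lemma 1.** *Let Assumption 1 hold with $\ell>0$.*

1) *If $\kappa<\kappa_{\rm B}$, a randomized algorithm computes $\hat\theta^{\rm Bayes}$ within distance $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.*
2) *If $\kappa>\kappa_{\rm B}$ and $\alpha\in(0,1/2)$ is fixed, approximating $\hat\theta^{\rm Bayes}$ within $n^{1/2-\alpha}$ is NP-hard, even on periodic instances.*

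Item 1) applies the known criterion of [11, Eq. (10)] and [12]. Item 2) is an analogue of [14, Theorem 1.1] for posterior means and circulant matrices, and follows from the reduction used for Theorem 2. It remains to compare the two thresholds.

**Theorem 3.** *The threshold $\kappa_{\rm B}$ has the following properties.*

1) *If $0<\ell<u\le\ell+\sqrt\ell$, then $\kappa_{\rm B}=\infty$.*
2) *If $u=\infty$ and $\ell\to0$, then*
$$\kappa_{\rm B}\le1+\frac{2+o(1)}{\log\log(1/\ell)}.$$
3) *If $u=\infty$ and $\ell\to\infty$, then $\kappa_{\rm B}/\ell\to1$. Moreover, $\kappa_{\rm B}\ge\ell+c\sqrt\ell$ for all large $\ell$, with an absolute constant $c>0$.*

Combining this with Theorems 1–2 and Lemma 1 gives the separation. Below, "tractable" and "NP-hard" refer to the approximation tasks in those results.

**Corollary 3.1.** *The Bayes estimate is tractable and the EB estimate is NP-hard in each of these cases:*

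- *$0<\ell<u\le\ell+\sqrt\ell$ and $\kappa>2+\ell$;*
- *$u=\infty$, $\ell$ is sufficiently large, and $2+\ell<\kappa<\ell+c\sqrt\ell$.*

*Conversely, let $u=\infty$ and $\kappa\in(1,2]$. For all sufficiently small $\ell>0$, the EB estimate is tractable and the Bayes estimate is NP-hard.*

For example, with $\mathcal H=[1,2]$, EB is NP-hard for every $\kappa>3$, while its Bayes counterpart is tractable for every fixed $\kappa$. The saving observed in [1] can thus become superpolynomial, unless $\mathrm P=\mathrm{NP}$.

For the family with $u=\infty$ used in [1], both orderings occur. The advantage of the Bayes estimate at large $\ell$ covers a vanishing fraction of the range of condition numbers. The bound in Item 2) decays very slowly, so the reverse separation is obtained only for very small $\ell$.

## V. Local Sensitivity at Growing Model Order

Following [1, Assumption 5], call a measurable perturbation $\delta\eta(\theta)$ *admissible* if, for every $\theta$,
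$$\eta_\star(\theta)+\delta\eta(\theta)\in\mathcal H^n,\qquad \delta\eta(\theta)^\top\nabla_\eta\pi(\theta|\eta)\big|_{\eta=\eta_\star(\theta)}=0.$$
Here $\eta_\star$ acts coordinatewise. The perturbed Bayes estimate uses the weighting function $\pi(\theta\,|\,\eta_\star(\theta)+\delta\eta(\theta))$.

Let $\mathcal S_{\rm B}(n,\delta)$ be the supremum of the distance between the perturbed and unperturbed Bayes estimates. It is taken over all real $(G,b)$ of order $n$ satisfying Assumption 1 and all admissible perturbations with $\sup_\theta\|\delta\eta(\theta)\|\le\delta$.

Define $\mathcal S_{\rm EB}(n,\delta)$ in the same way, using feasible perturbations of $\hat\eta$ of norm at most $\delta$ that leave coordinates with $\hat\eta_k=u$ unchanged. This last restriction is void when $u=\infty$.

**Theorem 4.** *Let Assumption 1 hold with $\ell>0$.*

1) *For all $n$ and $\delta$, we have $\mathcal S_{\rm EB}(n,\delta)\le\kappa\delta$.*
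2) *If $\kappa<\kappa_{\rm B}$, then for all $n$ and $\delta\le\ell$,*
$$\mathcal S_{\rm B}(n,\delta)\le\sqrt{\frac{\kappa(1+\chi)}{1-(\kappa-1)\chi}}\ \frac{\delta^2}{2\ell^2}.$$
3) *If $\kappa>\kappa_{\rm B}$, there are $c,C,\delta_0,n_0>0$, depending only on $(\kappa,\ell,u)$, such that for $n\ge n_0$ and $\delta\le\delta_0$,*
$$c\sqrt n\,\delta^2\le\mathcal S_{\rm B}(n,\delta)\le C\sqrt n\,\delta^2 .$$
*The lower bound is attained with circulant $G$ and a perturbation of one hyper-parameter.*

Item 2) makes [1, Theorem 3] uniform in the data and the model order for this family. Item 3) shows that such uniformity fails above $\kappa_{\rm B}$. In that regime, the Bayes estimate has the larger worst-case sensitivity whenever $n^{-1/2}\ll\delta\le\delta_0$. Theorem 4 does not rely on any complexity assumption.

## VI. Conclusion

For diagonal Gaussian kernels, two estimators with the same XMSE can lie on opposite sides of the boundary between polynomial time and NP-hardness. The EB boundary is $\kappa=2+\ell$. The Bayes boundary is $\kappa_{\rm B}$, which also marks the end of order-independent second-order robustness.

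The case $\kappa=\kappa_{\rm B}$ was not treated, and at $\kappa=2+\ell$ only minimization of the cost was established. The hard outputs are chosen adversarially. Whether a similar separation holds for outputs drawn from the model remains open.

## Appendix

### A. Proof of Theorem 1

The proof uses the variational form of the data-fit term, as in [6]. It then transfers curvature from the quadratic part to the penalty, a device familiar from concave penalized regression [17].

*a) Convexity.* Put
$$a=1+\ell,\qquad B=G^{-1}-I\succeq0,\qquad S_0=B+aI\preceq(\kappa+\ell)I.$$
By (6), $\eta_k-\ell=a(e^{s_k}-1)$. If all $s_k>0$, then
$$x^\top S^{-1}x=\min_w\Big\{(x-w)^\top S_0^{-1}(x-w)+\sum_k\frac{w_k^2}{a(e^{s_k}-1)}\Big\},$$
with minimizer $w(s)=x-S_0S^{-1}x$. Since $2/(e^s-1)=1/\tanh(s/2)-1$, we obtain $F=\min_wH(w,s)$, where
$$H(w,s)=\Big[(x-w)^\top S_0^{-1}(x-w)-\frac{\|w\|^2}{2a}\Big]+\frac1{2a}\sum_k\frac{w_k^2}{\tanh(s_k/2)}+\log\det\big(B+a\operatorname{diag}(e^{s})\big).$$

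Let $\mu=(\kappa+\ell)^{-1}-(2a)^{-1}$. This is nonnegative exactly when $\kappa\le2+\ell$. We examine the three terms of $H$.

- The bracket remains convex after $\mu\|w\|^2$ is subtracted.
- The function $w^2/\tau$ is jointly convex and nonincreasing in $\tau>0$, and $\tanh(s/2)$ is concave for $s>0$. Hence the second term is jointly convex.
- The determinant is a polynomial in $ae^{s_1},\dots,ae^{s_n}$ whose coefficients are principal minors of $B$, and so are nonnegative. Its logarithm is a log-sum-exp of affine functions, hence convex.

Thus $H-\mu\|w\|^2$ is jointly convex. Evaluating $H$ at the midpoint of $(w(s),s)$ and $(w(s'),s')$ gives
$$F\Big(\frac{s+s'}2\Big)\le\frac{F(s)+F(s')}2-\frac\mu4\|w(s)-w(s')\|^2. \tag{A.1}$$
By continuity, this holds for all $s,s'\ge0$, which proves Item 1).

*b) Computation.* Write $z=S^{-1}x$, so that
$$\partial F/\partial\eta_k=[S^{-1}]_{kk}-z_k^2. \tag{A.2}$$
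For positive $\eta$ we have $\hat\theta(\eta)=(G+\operatorname{diag}(\eta)^{-1})^{-1}b$. By continuity, for every feasible $\eta$,
$$\|\hat\theta(\eta)\|\le\kappa\|b\|. \tag{A.3}$$

At a minimizer with $\eta_k>\ell$, (A.2) gives $z_k^2\ge[S^{-1}]_{kk}\ge(\kappa+\eta_k)^{-1}$. Since $\eta_kz_k=\hat\theta_k$,
$$\eta_k-\kappa\le\frac{\eta_k^2}{\kappa+\eta_k}\le\kappa^2\|b\|^2.$$
The search can therefore be restricted to the box $\ell\le\eta_k\le\min\{u,\ell+\kappa+\kappa^2\|b\|^2\}$.

Because $S\succeq I$, we have $|\partial F/\partial s_k|\le(1+\eta_k)(1+\|x\|^2)$. So $F$ is convex on a box in $s$, has a Lipschitz constant of polynomial bit length, and can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [18, Ch. 4]. This proves Item 2).

If $\mu>0$ and $\hat s$ is a minimizer, (A.1) gives
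$$\|w(s)-w(\hat s)\|^2\le2[F(s)-\min F]/\mu.$$
By (2), $\hat\theta=x-G^{-1}S_0^{-1}(x-w)$, and $\|G^{-1}S_0^{-1}\|\le1$. Item 3) follows. ∎

### B. Proof of Theorem 2

We use the following known result [19], [20]. There is $\delta_*>0$ such that it is NP-hard to estimate, within $\delta_*q$, the maximum cut size $\mathrm{MC}$ of a 3-regular graph on $q$ vertices. We may assume that $q$ is large.

Write $\psi=\psi_{\rm EB}$ and
$$\Lambda(b)=\max_\eta\log\int e^{b^\top\theta-\theta^\top G\theta/2}\,\pi(\theta|\eta)\,d\theta=\tfrac12\big[b^\top G^{-1}b-\log\det G-\min F\big]. \tag{B.1}$$
This is a maximum of convex functions of $b$, whose gradients are $\hat\theta(\eta)$. Hence $\Lambda$ is convex, and every EB estimate is a subgradient of $\Lambda$.

*a) Replicated instances.* Let $W\succeq(\kappa-1)^{-1}I_p$ and $h\in\mathbb R^p$. For an integer $m\ge1$, put $n=mp$ and $L=\mathbf 1_m\otimes I_p$, and define
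$$G=I_n-\tfrac1mL(I+W)^{-1}L^\top,\qquad b=L(I+W)^{-1}h. \tag{B.2}$$
Each eigenvalue of $G$ is either $1$ or $\lambda/(1+\lambda)$ for an eigenvalue $\lambda$ of $W$. Thus Assumption 1 holds. If $W$ is circulant, so is $G$.

Completing the square in $v\in\mathbb R^p$ gives
$$e^{b^\top\theta-\theta^\top G\theta/2}=\frac{e^{\Lambda_0}}Z\int e^{-m(v^\top Wv/2-h^\top v)}\prod_{k=1}^n\phi_1([Lv]_k-\theta_k)\,dv, \tag{B.3}$$
where
$$Z=(2\pi/m)^{p/2}\det(I+W)^{-1/2},\qquad\Lambda_0=\tfrac n2\log2\pi-\tfrac m2h^\top(I+W)^{-1}h.$$

Define the energy
$$\mathcal E(v)=\tfrac12v^\top Wv-h^\top v+\sum_{i=1}^p\psi(v_i).$$
We claim that
$$0\le\Lambda(b)-\Lambda_0+m\min\mathcal E\le\tfrac p2\log(\kappa m)+\tfrac\kappa2\|h\|^2. \tag{B.4}$$

To see this, integrate (B.3) against $\pi(\theta|\eta)$. The product becomes $\prod_k\phi_{1+\eta_k}([Lv]_k)$. The integrand is then a Gaussian function of $v$ with precision between $mW$ and $m(I+W)$. Its integral divided by $Z$ equals its maximum times a factor in $[1,\kappa^{p/2}]$. Its joint maximum over $(v,\eta)$ is $e^{-m\min\mathcal E}$, which proves (B.4).

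*b) A double well.* Fix a rational $\beta$ with $(\kappa-1)^{-1}<\beta<(1+\ell)^{-1}$, and put
$$f(v)=\tfrac12\beta v^2+\psi(v).$$
By (5), $f$ is not convex. Since $\psi$ is minimal at zero,
$$f(v)\ge f(0)+\tfrac12\beta v^2. \tag{B.5}$$

Choose a point $v_0$ where $f$ exceeds its convex envelope. By (B.5), the envelope near $v_0$ is a chord between two contact points. Let $h_*$ be its slope, and set
$$g(v)=f(v)-h_*v-\min_t\,[f(t)-h_*t].$$
Then $g\ge0$ and $g(v_0)>0$. The function $g$ grows at least quadratically and has zeros on both sides of $v_0$. Write its smallest and largest zeros as $\bar v-d$ and $\bar v+d$, with $d>0$.

*c) A circulant embedding.* Given the graph, put
$$p=6q^3,\qquad \omega=q^{-3},\qquad k_i=i+2qi^2\quad(1\le i\le q).$$
For $i\ne j$, the difference $k_i-k_j$ determines $i-j$ by reduction modulo $2q$, and then determines $i+j$. These differences have absolute value below $p/2$, so they are distinct and nonzero modulo $p$.

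Define a $p\times p$ circulant matrix $A$ as follows. If $k-l\equiv k_i-k_j\pmod p$ with $i\ne j$, let $A_{kl}$ be the $(i,j)$ entry of the adjacency matrix. Otherwise let $A_{kl}=0$. Then $A$ is symmetric and $\|A\|\le3q$.

Call the sites $k_1,\dots,k_q$ *active* and the others *passive*. The submatrix of $A$ on the active sites is the adjacency matrix. Take
$$W=\beta I+\omega A,\qquad h_k=\begin{cases}h_*+\omega(3\bar v+\tau),&k\text{ active},\\0,&k\text{ passive},\end{cases}$$
where $\tau\in[-1,3d+1]$. For large $q$, we have $W\succeq(\kappa-1)^{-1}I$.

*d) The minimum energy.* With the first sum running over edges, define
$$Q_\tau(y)=\sum_{\{i,j\}}y_iy_j-\tau\sum_iy_i,\qquad Q^*_\tau=\min_{y\in\{\pm d\}^q}Q_\tau(y).$$
We show that, uniformly in the graph and in $\tau$,
$$\min\mathcal E=K_0+\omega\,[Q_\tau^*-\tau\bar vq+o(q)], \tag{B.6}$$
where $K_0$ does not depend on $\tau$.

Write the active coordinates as $\bar v+y_i$. If the passive coordinates vanish, 3-regularity gives
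$$\mathcal E=K_0+\sum_ig(\bar v+y_i)+\omega\,[Q_\tau(y)-\tau\bar vq].$$
Choosing $y\in\{\pm d\}^q$ proves the upper bound in (B.6).

For the lower bound, let $v_{\rm a}$ and $v_{\rm p}$ be the active and passive parts of $v$. By (B.5), for large $q$ the passive part adds at least
$$\tfrac\beta4\|v_{\rm p}\|^2-3q\omega\|v_{\rm p}\|\|v_{\rm a}\|\ \ge\ -\frac{9\omega}{\beta q}\|v_{\rm a}\|^2.$$

Let $\bar y$ be the projection of $y$ onto $[-d,d]^q$, and put $e_i=|y_i-\bar y_i|$. Since $Q_\tau$ is affine in each coordinate, $Q_\tau(\bar y)\ge Q^*_\tau$. Since the degree is three,
$$Q_\tau(y)\ge Q_\tau(\bar y)-C\sum_i(e_i+e_i^2).$$
Also, $\|v_{\rm a}\|^2\le C(q+\sum_ie_i^2)$. Combining these bounds,
$$\frac{\mathcal E-K_0}\omega\ge Q^*_\tau-\tau\bar vq-C+\sum_i\Big[\frac{g(\bar v+y_i)}\omega-C(e_i+e_i^2)\Big].$$
For each $e_0>0$, the ratio $g(\bar v+y_i)/(e_i+e_i^2)$ is bounded away from zero on $\{e_i\ge e_0\}$. The infimum of each bracket therefore tends to zero as $\omega\to0$. This proves (B.6).

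Now $Q_0^*=d^2(3q/2-2\,\mathrm{MC})$. For $\tau=3d$, the function $Q_\tau$ is nonincreasing in each coordinate on $[-d,d]^q$, so $Q^*_{3d}=-3qd^2/2$. Hence
$$\min\mathcal E\big|_{\tau=3d}-\min\mathcal E\big|_{\tau=0}=\omega\,[\,2d^2\,\mathrm{MC}-3d(\bar v+d)q+o(q)\,]. \tag{B.7}$$

*e) Rational data.* Fix a small constant $\zeta>0$. Changing $\tau$ by at most $\zeta$ changes the bracket in (B.6) by $O(\zeta q)+o(q)$. It therefore suffices to know $\bar v$ and $d$ to a fixed accuracy, which can be built into the reduction, and to know $h_*$ within $\zeta\omega/2$.

To compute $h_*$, fix rationals $c_1<c_2$ in $(\bar v-d,\bar v+d)$ and consider
$$D(t)=\min_{v\le c_1}[f(v)-tv]-\min_{v\ge c_2}[f(v)-tv].$$
This function vanishes at $h_*$ and satisfies $D(t')-D(t)\ge(c_2-c_1)(t'-t)$ for $t'>t$. For bounded $t$, both minima are attained in a fixed interval. There $f$ is Lipschitz and can be evaluated within $\varepsilon$ in time polynomial in $1/\varepsilon$. A grid search thus finds $h_*$ to the required accuracy in time polynomial in $q$.

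Take $m=q^K$ with $K=\lceil5/\alpha\rceil$. Then $n$ is polynomial in $q$, and
$$p\log(\kappa m)+n^{1-\alpha}=o(m\omega q),\qquad n^{1/2-\alpha}=o(\sqrt{mq}). \tag{B.8}$$
Let $b_0,b_1$ be the rational vectors given by (B.2), with $\tau$ within $\zeta$ of $0$ and $3d$, respectively. They satisfy
$$\|b_j\|=O(\sqrt{mq})=o(\sqrt n),\qquad\|b_1-b_0\|=O(\omega\sqrt{mq}).$$
In particular, every point of the segment between them gives a periodic instance.

The difference between the two values of $\Lambda_0$ is computable exactly. By (B.4), (B.7), and (B.8), an approximation of $\Lambda(b_1)-\Lambda(b_0)$ with error $o(m\omega q)$ determines $\mathrm{MC}$ within $O(\zeta q)+o(q)$. This is less than $\delta_*q$ if $\zeta$ is small enough.

*f) Use of the two tasks.* By (B.1) and (B.8), solving Task 1) at $b_0$ and $b_1$ gives such an approximation.

For Task 2), let $\hat\theta^{(j)}$ be any EB estimate at $b_0+(j/n)(b_1-b_0)$, and put $\lambda_j=(b_1-b_0)^\top\hat\theta^{(j)}$. The subgradient inequality gives
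$$\frac1n\sum_{j=0}^{n-1}\lambda_j\le\Lambda(b_1)-\Lambda(b_0)\le\frac1n\sum_{j=1}^{n}\lambda_j .$$
By (A.3), $\|\hat\theta^{(j)}\|=O(\sqrt n)$, so the two bounds differ by $O(\|b_1-b_0\|/\sqrt n)$. Replacing each estimate by an approximation within $n^{1/2-\alpha}$ leaves a total error of
$$O(\omega\sqrt{mq}\;n^{1/2-\alpha})=o(m\omega q).$$
Both tasks are therefore NP-hard. ∎

### C. Proof of Lemma 1

*a) Moment bounds.* Put $\rho(t)=-(\log\varpi)'(t)=t/\eta_\star(t)$. Inspecting the three ranges of $\eta_\star$ shows that
$$\rho(t)=t/u+r(t),\qquad|r(t)|\le\Delta:=(1-\ell/u)/\sqrt\ell. \tag{C.1}$$

Let $\nu_v$ be the probability law with density proportional to $\varpi(t)\phi_1(v-t)$. Denote its mean by $T(v)$ and its variance by $V(v)$. Differentiation gives
$$T(v)=v-\psi_{\rm B}'(v),\qquad T'=V=1-\psi_{\rm B}''.$$
Integration by parts gives $(1+1/u)V+\operatorname{Cov}_{\nu_v}(t,r(t))=1$. Therefore
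$$(1+1/u)V\le1+\Delta\sqrt V. \tag{C.2}$$
In particular, $\sqrt V\le1+\Delta$ and $\chi<\infty$.

Let $\Gamma$ be the covariance matrix of the posterior (3). Integration by parts in $\mathbb R^n$ gives
$$(G+I/u)\hat\theta^{\rm Bayes}=b-\mathbb E\,r(\theta),\qquad \kappa^{-1}\operatorname{Tr}\Gamma\le n+\Delta\sqrt{n\operatorname{Tr}\Gamma},$$
where $r$ acts coordinatewise. Consequently,
$$\|\hat\theta^{\rm Bayes}\|\le\kappa(\|b\|+\Delta\sqrt n),\qquad\operatorname{Tr}\Gamma\le Cn. \tag{C.3}$$

*b) Item 1).* We use the decomposition of [11]–[13]. Put $B=G^{-1}-I$ and $v=x-B^{1/2}\xi$. Draw $\xi$ with density proportional to $e^{-U}$, where
$$U(\xi)=\tfrac12\|\xi\|^2+\sum_k\psi_{\rm B}(v_k),$$
and then draw $\theta_k\sim\nu_{v_k}$ independently. Since $G^{-1}=I+B$, the law of $\theta$ is (3). Hence $\hat\theta^{\rm Bayes}=\mathbb E\,T(v)$, with $T$ applied coordinatewise.

From $-\chi\le\psi''_{\rm B}\le1$ we get
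$$\mu I\preceq\nabla^2U\preceq\kappa I,\qquad\mu=1-(\kappa-1)\chi>0.$$
The map $\xi\mapsto T(v)$ is Lipschitz with constant $(1+\chi)\sqrt{\kappa-1}$. The law of total variance and the Poincaré inequality for strongly log-concave densities now give
$$\|\Gamma\|\le(1+\chi)+\frac{(1+\chi)^2(\kappa-1)}\mu=\frac{\kappa(1+\chi)}\mu. \tag{C.4}$$

By [21, Theorem 1], after $J$ Langevin steps of size $\gamma\le1/\kappa$, the Wasserstein-2 distance to the law of $\xi$ is at most
$$(1-\mu\gamma)^JD_0+2(\kappa/\mu)\sqrt{\gamma n},$$
where $D_0$ is the initial distance. Starting at zero gives $D_0\le\|\nabla U(0)\|/\mu+\sqrt{n/\mu}$. Polynomially many steps therefore make the bias of $T(v)$ smaller than $\varepsilon/3$. By (C.3) and Chebyshev's inequality, averaging $O(n/\varepsilon^2)$ independent runs suffices.

By (C.1), the density of $\nu_v$ is a Gaussian density times a function whose logarithm is $\Delta$-Lipschitz. Thus $T$, and hence $\nabla U$, can be evaluated to inverse-polynomial accuracy by one-dimensional quadrature. Each Langevin step contracts by $1-\mu\gamma$, so numerical errors are amplified by at most $1/(\mu\gamma)$. This proves Item 1).

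*c) Item 2).* Repeat Appendix B with $\psi=\psi_{\rm B}$, with a rational $\beta\in((\kappa-1)^{-1},\chi)$, and with $\Lambda(b)$ equal to the logarithm of the integral of (3). We check the properties used there.

The function $\Lambda$ is convex with gradient $\hat\theta^{\rm Bayes}$, and (C.3) replaces (A.3). The function $f$ is nonconvex by (8), and it is smooth and computable by quadrature. Since $\varpi$ and $\phi_1$ are even and nonincreasing on $[0,\infty)$, their convolution is maximal at zero. This gives (B.5).

It remains to verify (B.4). Integrating (B.3) against $\pi_\star$ gives
$$e^{\Lambda-\Lambda_0}=Z^{-1}\int e^{-m\mathcal E(v)}\,dv.$$
The lower bound in (B.4) follows from $\nabla^2\mathcal E\preceq I+W$. For the upper bound, note that
$$m[\mathcal E(v)-\min\mathcal E]\ge\mathcal E(v)-\mathcal E(0)\ge\tfrac12v^\top Wv-h^\top v.$$
Evaluating the resulting Gaussian integral bounds the middle expression in (B.4) by $\frac p2\log(\kappa m)+\frac12h^\top W^{-1}h$, as required. Steps b)–f) of Appendix B now apply. ∎

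### D. Proof of Theorem 3

*Item 1).* The hypothesis is equivalent to $\Delta\le1/u$. If $V>1$, then
$$(1+1/u)V>1+\sqrt V/u\ge1+\Delta\sqrt V,$$
which contradicts (C.2). Thus $V\le1$ everywhere, and $\chi=0$.

*Item 2).* Let $\ell<1$, and multiply $\varpi$ by a constant so that $\varpi(t)=1/|t|$ for $|t|\ge\sqrt\ell$. Then
$$M:=\int_{-1}^1\varpi\ge\log(1/\ell).$$
For $v\ge0$, the function $\varpi(t)\phi_1(v-t)$ has mass at least $M\phi_1(v+1)$ on $[-1,1]$ and mass at most $1$ outside.

For small $\ell$, it follows that $\nu_0([-1,1])>1/2$. This probability tends to zero as $v\to\infty$, so we can choose $v>0$ with $\nu_v([-1,1])=1/2$. Then $M\phi_1(v+1)\le1$, which gives
$$v\ge(1-o(1))\sqrt{2\log M}.$$

The conditional mean of $\nu_v$ outside $[-1,1]$ is
$$\frac{\int_{|t|>1}\operatorname{sgn}(t)\,\phi_1(t-v)\,dt}{\int_{|t|>1}|t|^{-1}\phi_1(t-v)\,dt}=(1+o(1))v.$$
The conditional mean inside lies in $[-1,1]$. Therefore
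$$V(v)\ge(1-o(1))\frac{v^2}4\ge\Big(\frac12-o(1)\Big)\log\log(1/\ell).$$
The claim follows from $\chi\ge V(v)-1$.

*Item 3).* Let $\ell\ge1$. Differentiating $\int\varpi(v+z)\phi_1(z)\,dz$ twice gives
$$-\psi_{\rm B}''(v)=\mathbb E_{\nu_v}[-\rho']+\operatorname{Var}_{\nu_v}(\rho).$$
Here $-\rho'(t)$ equals $-1/\ell$ for $|t|<\sqrt\ell$ and $t^{-2}$ for $|t|>\sqrt\ell$. Since $\rho$ is $\ell^{-1}$-Lipschitz and $V\le4$, the variance term is at most $4/\ell^2$.

Because $|\rho|\le1$, the ratio $\varpi(v+z)/\varpi(v)$ lies between $e^{-|z|}$ and $e^{|z|}$. The laws of $t-v$ are therefore uniformly tight, and $\nu_v$ has density at least an absolute constant $c_0$ on $[v-2,v+2]$.

The set $\{\sqrt\ell\le|t|\le\sqrt\ell+1\}$ has length two, so its complement has probability at least $2c_0$. On the complement, $-\rho'\le(\sqrt\ell+1)^{-2}$. For large $\ell$, this yields
$$\chi\le\frac1\ell-2c_0\Big[\frac1\ell-\frac1{(\sqrt\ell+1)^2}\Big]+\frac4{\ell^2}\le\frac1\ell\Big(1-\frac{c_0}{\sqrt\ell}\Big).$$
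Hence $\kappa_{\rm B}\ge\ell+c_0\sqrt\ell$.

At $v=\sqrt\ell+\ell^{1/4}$, tightness gives $\mathbb E_{\nu_v}[-\rho']=(1-o(1))/\ell$. Thus $\chi\ge(1-o(1))/\ell$, and $\kappa_{\rm B}/\ell\to1$. ∎

### E. Proof of Theorem 4

*a) The EB bound.* Let $\tilde\eta=\hat\eta+\delta\eta$ and $z=S(\hat\eta)^{-1}x$. By (2),
$$\hat\theta(\tilde\eta)-\hat\theta(\hat\eta)=G^{-1}S(\tilde\eta)^{-1}\operatorname{diag}(\delta\eta)\,z.$$
If $\hat\eta_k<u$, optimality and (A.2) give $z_k^2\le[S(\hat\eta)^{-1}]_{kk}\le1$. Since $\|G^{-1}\|\le\kappa$ and $S(\tilde\eta)\succeq I$, Item 1) follows.

*b) The Bayes upper bounds.* By feasibility and the optimality of $\eta_\star$, every term of $\delta\eta^\top\nabla_\eta\pi$ is nonpositive. Admissibility forces every term to vanish. Thus $\delta\eta_k\ne0$ only if $\eta_\star(\theta_k)=\theta_k^2$.

It follows that the ratio of the perturbed to the unperturbed weighting function is
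$$w(\theta)=\exp\Big\{-\tfrac12\sum_k(\varrho_k-1-\log\varrho_k)\Big\},\qquad\varrho_k=\frac{\eta_\star(\theta_k)}{\eta_\star(\theta_k)+\delta\eta_k(\theta)}. \tag{E.1}$$
We have
$$0\le\varrho_k-1-\log\varrho_k\le(\varrho_k-1)^2/\varrho_k\le(\delta\eta_k)^2/\ell^2.$$
Hence $e^{-\epsilon}\le w\le1$, where $\epsilon=\delta^2/(2\ell^2)$.

With expectations taken under (3), the change in the estimate is
$$\mathbb E[(\theta-\mathbb E\theta)(w-1)]\big/\mathbb Ew. \tag{E.2}$$
For $\delta\le\ell$, the Cauchy–Schwarz inequality bounds its norm by
$$\|\Gamma\|^{1/2}\,\frac{\sqrt{\operatorname{Var}w}}{\mathbb Ew}\le\|\Gamma\|^{1/2}\,\frac{e^\epsilon-1}2\le\|\Gamma\|^{1/2}\epsilon.$$
Now (C.4) proves Item 2), and (C.3) proves the upper bound in Item 3).

*c) The Bayes lower bound.* Take $\beta,g,h_*,v_0$ from Appendix B, step b), with $\psi=\psi_{\rm B}$ as in Appendix C. Use (B.2) with $p=1$, $m=n$, and $W=\beta$.

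By (B.3), the posterior is obtained by drawing a scalar $v$ with density proportional to
$$\exp\{-n[g(v)-(h-h_*)v]\},$$
and then drawing $\theta_1,\dots,\theta_n$ independently from $\nu_v$.

The probability of $\{v>v_0\}$ increases continuously from $0$ to $1$ with $h$. Choose $h=h_n$ so that it equals $1/2$. Since $g$ has zeros on both sides of $v_0$, Laplace's principle shows that this probability tends to $1$ for each fixed $h>h_*$ and to $0$ for each fixed $h<h_*$. Hence $h_n\to h_*$, and $v$ concentrates near the zeros of $g$.

Because $g(v_0)>0$, there are fixed compact intervals $K_-$ and $K_+$, strictly to the left and right of $v_0$, whose probabilities both tend to $1/2$. Since $T$ is strictly increasing, there is $\gamma>0$ with
$$\min_{K_+}T-\max_{K_-}T=4\gamma.$$

Let $\bar\theta=n^{-1}\sum_k\theta_k$. Whatever the value of $\mathbb E\bar\theta$, there is a sign $\varsigma$ such that $\varsigma\,[T(v)-\mathbb E\bar\theta]\ge2\gamma$ on $K_\varsigma$. Fix a compact interval $\mathcal J\subset(\sqrt\ell,\sqrt u)$ of positive length, and define
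$$\mathcal A=\{\theta:\ \theta_1\in\mathcal J,\ \ \varsigma(\bar\theta-\mathbb E\bar\theta)\ge\gamma\}.$$
Given $v$, the variable $\bar\theta$ has mean $T(v)$ and variance at most $(1+\chi)/n$. Therefore, for large $n$,
$$\Pr(\mathcal A)\ge\tfrac12\min_{v\in K_-\cup K_+}\nu_v(\mathcal J)-o(1)\ge c.$$

Increase the first hyper-parameter by $\delta$ on $\mathcal A$, and make no other change. For $\delta\le\delta_0$ with $\delta_0$ small, this perturbation is admissible, because $\theta_1^2$ lies in a compact subset of $(\ell,u)$ on $\mathcal A$.

For $\varrho\le1$ we have $\varrho-1-\log\varrho\ge(1-\varrho)^2/2$. So (E.1) gives $1-w\ge c\delta^2$ on $\mathcal A$, while $w=1$ elsewhere. By (E.2), the average coordinate of the estimate moves by at least $c\gamma\Pr(\mathcal A)\delta^2$. The Euclidean displacement is at least $\sqrt n$ times this amount. ∎

## References

[1] Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson, "Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness," arXiv:2609.06696, 2026.

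[2] Y. Ju, B. Wahlberg, and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[3] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[4] A. C. Faul and M. E. Tipping, "Analysis of sparse Bayesian learning," *Adv. Neural Inf. Process. Syst.*, vol. 14, 2002.

[5] A. Aravkin, J. V. Burke, A. Chiuso, and G. Pillonetto, "Convex vs non-convex estimators for regression and sparse estimation: The mean squared error properties of ARD and GLasso," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] D. Wipf and S. Nagarajan, "A new view of automatic relevance determination," *Adv. Neural Inf. Process. Syst.*, vol. 20, 2008.

[7] T. Chen, M. S. Andersen, L. Ljung, A. Chiuso, and G. Pillonetto, "System identification via sparse multiple kernel-based regularization using sequential convex optimization techniques," *IEEE Trans. Autom. Control*, vol. 59, 2014.

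[8] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888, 2026.

[9] D. P. Wipf, B. D. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] M. W. Seeger and H. Nickisch, "Large scale Bayesian inference and experimental design for sparse linear models," *SIAM J. Imaging Sci.*, vol. 4, 2011.

[11] A. Montanari and Y. Wu, "Provably efficient posterior sampling for sparse linear regression via measure decomposition," arXiv:2406.19550, 2024.

[12] J. Bruna and J. Han, "Posterior sampling with denoising oracles via tilted transport," arXiv:2407.00745, 2024.

[13] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

[14] A. Galanis, A. Kalavasis, and A. V. Kandiros, "On sampling from Ising models with spectral constraints," arXiv:2407.07645, 2024.

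[15] K. Talwar, "Computational separations between sampling and optimization," *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

[16] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.

[17] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[20] P. Berman and M. Karpinski, "On some tighter inapproximability results," *Proc. ICALP*, 1999.

[21] A. S. Dalalyan and A. Karagulyan, "User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient," *Stochastic Process. Appl.*, vol. 129, 2019.
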